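# On MAX-k-CUT guarantees for every value of the optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the best $k$-cut of a graph contains a fraction $c$ of the edge weight, the Frieze–Jerrum algorithm is guaranteed to cut $\alpha_kc$, where $\alpha_3\approx0.836008$ and $\alpha_4\approx0.857487$. For large $k$ this is less than the value $1-1/k$ of a random colouring, unless $c$ is very close to 1. We replace the "arg max" in the rounding step by a projection onto the probability simplex. For every $k\ge3$ and every $c\in(1-1/k,1)$, the resulting guarantee is strictly larger than both $\alpha_kc$ and $1-1/k$. For $c=1-\delta/k$ it equals
$$1-\frac1k+(1+o(1))\frac{\Psi(\max\{\delta,1/k\})}{k(k-1)}$$
as $k\to\infty$ or $\delta\to1$, where $\Psi$ is an explicit function.

Under the Unique Games Conjecture, we give a variational formula for the best polynomial-time guarantee for all $k\ge3$ and $c$, and show that it has the same asymptotics. Without any assumption, we construct matching integrality gaps, as $k\to\infty$ and $\delta\to0$, for sum-of-squares relaxations of degree linear in the number of vertices. The worst-case ratio $\alpha_k$, which corresponds to $c=1$, is not improved.

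**Keywords:** MAX-$k$-CUT, graph colouring, approximation algorithms, semidefinite programming, Unique Games, sum of squares

## 1 Introduction

The MAX-$k$-CUT problem asks for a $k$-colouring of a weighted graph with as little weight as possible on *defect* edges, whose endpoints share a colour. We normalize the total weight to one and write OPT for the largest weight of non-defect edges. Frieze and Jerrum [9] rounded a semidefinite programming (SDP) relaxation to obtain a cut of expected weight $\alpha_k\,\mathrm{OPT}$, with $\alpha_k=1-1/k+(2+o(1))\ln k/k^2$. De Klerk, Pasechnik and Warners [6] related this algorithm to the Lovász $\vartheta$-function and sharpened the known values of $\alpha_k$ for $3\le k\le10$; for $k=3$ see also Goemans and Williamson [11]. García-Soriano and Miyauchi [10] recently proved, for all $k\geq3$, that the worst edges of the relaxation are those with inner product $-1/(k-1)$, as conjectured in [6].

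There is little room to improve the ratio itself. Under the Unique Games Conjecture (UGC), the term $2\ln k/k^2$ is optimal by Khot *et al.* [15], and $\alpha_3$ is optimal by Heilman [13]; see also Isaksson and Mossel [14]. A proof of the UGC has been announced in [21]. We keep it as an explicit hypothesis.

The ratio says little about most values of the optimum. Write $\mathrm{OPT}=1-\delta/k$ with $0\le\delta\le1$. Once $\delta$ exceeds $(2+o(1))\ln k/k$, the bound $\alpha_k\,\mathrm{OPT}$ falls below the value of a random colouring. For MAX-CUT the corresponding weakness was removed by Feige and Langberg [8] and Charikar and Wirth [5], who used soft thresholds. Khot and O'Donnell [16] and O'Donnell and Wu [20] proved matching hardness results, and [20] determines the best guarantee for every value of the optimum. For larger domains, Håstad [12] showed that every binary constraint problem has a nontrivial approximation. The general theory of Raghavendra [22] and Raghavendra and Steurer [23] provides an algorithm that is optimal under the UGC, but does not give a formula for its guarantee.

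In the first part of this paper we determine that guarantee for MAX-$k$-CUT, $k\ge3$. We express it as a Gaussian variational problem $s_k(c)$, which is attainable up to any fixed $\varepsilon$ and cannot be exceeded under the UGC (Theorems 2.2 and 6.1). We also give a one-parameter modification of the Frieze–Jerrum algorithm whose guarantee exceeds $\alpha_k\,\mathrm{OPT}$ whenever $\mathrm{OPT}<1$ (Theorem 3.1). Its advantage over a random colouring is asymptotically optimal as $k\to\infty$, uniformly in $\delta<1$, and as $\delta\to1$, uniformly in $k$ (Theorem 5.1). The advantage is governed by
$$\Psi(\delta)=\delta\,\frac{\mathbb E(t-g)_+}{\mathbb E(g-t)_+},\qquad g\sim N(0,1),\quad \Pr(g>t)=\delta\in(0,1). \tag{1}$$
For example, if $\mathrm{OPT}=1-1/(2k)$, the advantage is $(1+o(1))/(2k^2)$.

In the second part we ask whether stronger relaxations help. It was shown in [6] that a natural lifting of the colouring problem yields only the rounded-up $\vartheta$-function. We show unconditionally that, as $k\to\infty$ and $\delta\to0$, even sum-of-squares relaxations of degree $\Omega_k(n)$ have integrality gaps matching our guarantee to leading order (Theorem 7.1). In particular, there are $n$-vertex graphs which these relaxations accept as $k$-colourable although $\mathrm{OPT}\le1-1/k+(2+o(1))\ln k/k^2$.

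### Outline of this paper

Section 2 introduces rounding rules and the function $s_k$. The algorithm is given in Section 3 and analysed in Section 4. Section 5 evaluates the guarantees. Section 6 proves optimality under the UGC, and Section 7 treats sum-of-squares relaxations. Two calculations are deferred to the appendices.

## 2 Rounding rules for the SDP relaxation

Throughout, $k\ge3$ and $r=1/(k-1)$. Graphs have no loops, and their weights $w_{uv}\ge0$ sum to one. The relaxation of [9] is
$$\max\sum_{uv\in E}w_{uv}\frac{1-\langle z_u,z_v\rangle}{1+r}\quad\text{subject to}\quad |z_u|=1,\ \ \langle z_u,z_v\rangle\ge-r. \tag{2}$$
Its value is at least OPT. As usual we ignore the arbitrarily small error made in solving it.

Let $\Delta_k$ be the simplex of probability vectors in $\mathbb R^k$. A *rule* is a measurable map $f:\mathbb R^N\to\Delta_k$, for any $N$. To round with $f$, draw independent standard Gaussian vectors $g_1,\dots,g_N$ and put $X_u=(\langle g_j,z_u\rangle)_{j\le N}$. Each vertex $u$ then draws its colour independently from the distribution $f(X_u)$.

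An edge with inner product $\rho$ is defect with probability
$$S_f(\rho)=\mathbb E\langle f(X),f(Y)\rangle=\sum_{d\ge0}W_d(f)\rho^d.$$
Here $X,Y$ are $\rho$-correlated standard Gaussian vectors, and $W_d(f)$ is the squared norm of the degree-$d$ Hermite component of $f$. Norms $\|\cdot\|$ are Gaussian $L^2$ norms, so $S_f(1)=\|f\|^2\le1$. For $1-1/k\le c\le1$ define
$$L_c(f)=c\,S_f(-r)+(1-c)S_f(1),\qquad s_k(c)=1-\inf_fL_c(f).$$
Since $0\le S_f(-r)\le S_f(1)\le1$, the functions $c\mapsto1-L_c(f)$ and $s_k$ are nondecreasing and 1-Lipschitz.

The next lemma applies to general rules an observation of García-Soriano and Miyauchi [10]. We include the short proof.

**Lemma 2.1** *If $-r\le\rho\le1$ and $\theta=(1-\rho)/(1+r)$, then $S_f(\rho)\le\theta S_f(-r)+(1-\theta)S_f(1)$.*

**Proof:** It suffices to prove the inequality for each monomial $\rho^d$. For $d=1$ and for even $d$ this is convexity. For odd $d\ge3$ and $\rho<1$ it reads $P(\rho)\ge P(-r)$, where $P(\rho)=(1-\rho^d)/(1-\rho)$.

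We have $P\ge1=P(0)$ on $[0,1)$. For $0\le y\le1/2$, the derivative of $P(-y)=(1+y^d)/(1+y)$ has the sign of
$$dy^{d-1}+(d-1)y^d-1\le(3d-1)2^{-d}-1\le0.$$
As $r\le1/2$, the claim follows. □

**Theorem 2.2** *Rounding (2) with a rule $f$ gives expected weight at least $1-L_{\rm OPT}(f)$. For fixed $k\ge3$ and $\varepsilon>0$, a randomized polynomial-time algorithm achieves expected weight at least $s_k(\mathrm{OPT})-\varepsilon$.*

**Proof:** The number $\theta$ in Lemma 2.1 is the contribution of the edge to (2). Averaging over the edges bounds the expected defect weight by $L_{c'}(f)$, where $c'\ge\mathrm{OPT}$ is the value of (2). This is at most $L_{\rm OPT}(f)$.

For the second claim, choose a nearly optimal rule for each $c$ in a finite grid. Since $L_c$ is continuous in $L^2$, the rules can be taken constant, with rational values, on the cells of a finite partition into rational boxes. Run all of them and keep the best cut. □

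## 3 A randomized MAX-k-CUT algorithm

For $\tau\ge0$ and $x\in\mathbb R^k$, let $f_\tau(x)$ be the point of $\Delta_k$ nearest to $\tau x$. Its coordinates are $(\tau x_i-\zeta)_+$, with $\zeta$ chosen so that they sum to one. This map is known as *sparsemax* [18].

> **Algorithm 1** (parameter $\tau$)
>
> 1. Solve (2).
> 2. Draw independent standard Gaussian vectors $g_1,\dots,g_k$, and put $X_u=(\langle g_i,z_u\rangle)_{i\le k}$.
> 3. Independently for each vertex $u$, draw its colour from $f_\tau(X_u)$.

The limit $\tau\to\infty$ is the Frieze–Jerrum rule $f_\infty$, which selects the largest coordinate. By [10], $\alpha_k=1-S_{f_\infty}(-r)$. Since $S_{f_\infty}(1)=1$, this gives $1-L_c(f_\infty)=\alpha_kc$. Put
$$p_k(c)=\sup_{\tau\ge0}\bigl(1-L_c(f_\tau)\bigr)\le s_k(c).$$
As in Theorem 2.2, running Algorithm 1 for finitely many values of $\tau$ achieves $p_k(\mathrm{OPT})-\varepsilon$.

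**Theorem 3.1** *For every $k\ge3$ and $1-1/k\le c<1$ one has $p_k(c)>\alpha_kc$.*

**Proof:** Let $\eta=1/\tau\to0$; constants may depend on $k$. Let $\operatorname{gap}(x)$ be the difference between the two largest coordinates of $x$. The probability that it is less than $\eta$ is $\Theta(\eta)$.

If $\operatorname{gap}(x)\le\eta/2$, the two largest coordinates of $f_\tau(x)$ differ by at most $1/2$. All its coordinates are then at most $3/4$, so $|f_\tau(x)|^2\le3/4$. Hence
$$S_{f_\tau}(1)\le1-\Omega(\eta).$$

Put $e=f_\tau-f_\infty$. The vector $e(x)$ vanishes unless $\operatorname{gap}(x)<\eta$. It is bounded, sums to zero, and is supported on coordinates within $\eta$ of the largest one.

Let $T_\rho$ be the Gaussian noise operator and $F=T_{-r}f_\infty$. Then $F$ is Lipschitz and commutes with permutations of the coordinates. Therefore $|F_i(x)-F_j(x)|=O(|x_i-x_j|)$, and $\mathbb E\langle e,F\rangle=O(\eta^2)$. By hypercontractivity,
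$$\mathbb E\langle e,T_{-r}e\rangle\le\|T_{\sqrt r}e\|^2\le\sum_i\|e_i\|_{1+r}^2=O(\eta^{2/(1+r)})=o(\eta).$$
Thus $S_{f_\tau}(-r)\le S_{f_\infty}(-r)+o(\eta)$. Since $c<1$, we get $L_c(f_\tau)<L_c(f_\infty)$ for small $\eta$. □

## 4 Analysis of Algorithm 1

Let $c=1-\delta/k$ with $0\le\delta<1$. Then
$$L_c(f)=\sum_dq_dW_d(f),\qquad q_d=1-c+c(-r)^d.$$
Here $q_0=1$ and $q_1=-(1-\delta)r$. For $d\ge2$ we have $b'\le q_d\le b$, where
$$b=1-c+cr^2,\qquad b'=1-c-cr^3.$$
Put
$$a=b-q_1=c(r+r^2),\quad a'=b'-q_1=c(r-r^3),\quad\beta=b/a,\quad\beta'=b'/a'.$$
Direct calculation gives
$$\beta=\delta+\frac{(1-\delta)^2}{k-\delta}\in[1/k,1),\qquad a(1-\beta)=a'(1-\beta')=(1-\delta)r. \tag{3}$$
With $V(f)=\sum_{d\ge1}W_d(f)$, the bounds on $q_d$ become
$$W_0-a'(W_1-\beta'V)\ \le\ L_c\ \le\ W_0-a(W_1-\beta V). \tag{4}$$

Both sides of (4) lead to the following scalar problem, which is solved in Appendix 1.

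**Lemma 4.1** *Let $0<\beta<1$. Every nonnegative $h$ in Gaussian $L^2(\mathbb R^N)$ satisfies*
$$W_1(h)-\beta\operatorname{Var}h\le\Psi(\beta)(\mathbb Eh)^2.$$
*Equality holds for $h_\beta(g)=(g-t)_+/\mathbb E(g-t)_+$, where $\Pr(g>t)=\beta$.*

Write $A_\beta=\mathbb E\,gh_\beta(g)$ and $H_\beta=\mathbb Eh_\beta(g)^2$. Let $F_k^{-1}$ be the empirical quantile function of $k$ independent standard normal variables, and let $\Phi$ be the normal distribution function. Bobkov and Ledoux [3] (see also [2]) proved that the mean squared Wasserstein distance satisfies
$$\omega_k:=\mathbb E\int_0^1\bigl(F_k^{-1}-\Phi^{-1}\bigr)^2=O\Bigl(\frac{\ln\ln k}k\Bigr). \tag{5}$$

**Proposition 4.2** *For every $k\ge3$, $0\le\delta<1$ and $\sigma\ge1$,*
$$p_k(c)-\Bigl(1-\frac1k\Bigr)\ge\frac ak\Bigl(\Psi(\beta)-2A_\beta\sqrt{H_\beta\omega_k}\Bigr), \tag{6}$$
$$p_k(c)-\Bigl(1-\frac1k\Bigr)\ge\frac{a\beta}k\Bigl(\frac{1-\beta}{\sigma^2}-6e^{-\sigma^2/2}\Bigr). \tag{7}$$
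*If $\beta'>0$ and $a'\Psi(\beta')\le1$, then also*
$$s_k(c)-\Bigl(1-\frac1k\Bigr)\le\frac{a'}k\Psi(\beta'). \tag{8}$$

**Proof:** For (8), apply Lemma 4.1 to each coordinate of a rule $f$. By (4), $L_c(f)\ge(1-a'\Psi(\beta'))W_0(f)$. Moreover $W_0(f)=\sum_i(\mathbb Ef_i)^2\ge1/k$.

Call a rule $f:\mathbb R^k\to\Delta_k$ *symmetric* if it commutes with permutations of the coordinates. Each $f_\tau$ is symmetric. A symmetric rule has $W_0=1/k$. Its matrix $(\mathbb Ef_ix_j)$ is permutation invariant with zero column sums, so
$$W_1(f)=\frac{A(f)^2}{k-1},\qquad A(f):=\mathbb E\langle f(x),x\rangle.$$
By (4), it remains to bound $W_1(f_\tau)-\beta V(f_\tau)$ from below for a suitable $\tau$.

*Proof of (6).* Let $f$ be symmetric with $A(f)\ge0$. Put $y=A(f)/(k-1)$ and $\tau=y/\beta$. The point $f_\tau(x)$ maximizes $2y\langle p,x\rangle-\beta|p|^2$ over $p\in\Delta_k$. Therefore
$$\begin{aligned}W_1(f_\tau)-\beta\|f_\tau\|^2&\ge2yA(f_\tau)-(k-1)y^2-\beta\|f_\tau\|^2\\&\ge2yA(f)-(k-1)y^2-\beta\|f\|^2=W_1(f)-\beta\|f\|^2.\end{aligned}$$
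So we may bound $W_1-\beta V$ for any such $f$ in place of $f_\tau$.

Let $f$ give the $j$th smallest coordinate the probability $\int_{(j-1)/k}^{j/k}h_\beta\circ\Phi^{-1}$. These probabilities are nondecreasing in $j$, so $A(f)\ge0$. Jensen's inequality gives $V(f)\le(\operatorname{Var}h_\beta)/k$. By Cauchy–Schwarz,
$$A(f)=\mathbb E\int_0^1(h_\beta\circ\Phi^{-1})F_k^{-1}\ge A_\beta-\sqrt{H_\beta\omega_k}.$$
Hence $kW_1(f)\ge2A_\beta A(f)-A_\beta^2\ge A_\beta^2-2A_\beta\sqrt{H_\beta\omega_k}$. Since $A_\beta^2-\beta\operatorname{Var}h_\beta=\Psi(\beta)$, this proves (6).

*Proof of (7).* Put $\xi_i=\sqrt{k/(k-1)}\,(x_i-\bar x)$, where $\bar x$ is the mean of the coordinates. Each $\xi_i$ is standard normal. Let $u=\xi/(k\sigma)$ and $\ell=\mathbf1/k+u$. Adding a multiple of $\mathbf 1$ does not change the projection onto $\Delta_k$, so the projection of $\ell$ is $f_\tau(x)$ for some $\tau$.

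The function $u$ is linear, with $\|u\|^2=1/(k\sigma^2)$. Thus $W_1(f_\tau)\ge2\beta\,\mathbb E\langle f_\tau-\mathbf1/k,u\rangle-\beta^2\|u\|^2$, and so
$$W_1(f_\tau)-\beta V(f_\tau)\ge\beta\bigl((1-\beta)\|u\|^2-\|f_\tau-\ell\|^2\bigr). \tag{9}$$

Write $\ell=\ell_+-\ell_-$ and $\nu=\sum_i(\ell_-)_i$. Then $\ell_+/(1+\nu)\in\Delta_k$ and $\nu^2\le k|\ell_-|^2$. Consequently
$$|f_\tau-\ell|^2\le|\ell_-|^2+\nu^2|\ell|^2\le|\ell_-|^2\Bigl(2+\frac1k\sum_j\xi_j^2\Bigr).$$
Using $\mathbb E(\xi_j^2\mid\xi_i)\le1+\xi_i^2$ and then shifting the Gaussian variable by $\sigma$, we obtain
$$k\|f_\tau-\ell\|^2\le\sigma^{-2}\,\mathbb E\bigl[(g-\sigma)_+^2(3+g^2)\bigr]\le e^{-\sigma^2/2}\,\mathbb E\bigl[g_+^2(3+(1+g)^2)\bigr]\le6e^{-\sigma^2/2}.$$
Substituting in (9) proves (7). □

## 5 Results for MAX-k-CUT

We begin with a small example for Theorem 2.2. For $k=3$, give the largest, middle and smallest coordinates the probabilities $3/4$, $1/4$ and $0$. This rule is
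$$f(x)=\tfrac14\mathbf 1+\tfrac12f_\infty(x)-\tfrac14f_\infty(-x).$$
By [6, 11],
$$R(\rho):=S_{f_\infty}(\rho)-\frac13=\frac3{4\pi^2}\bigl(\arccos^2(-\rho)-\arccos^2(\rho/2)\bigr).$$
Hence $S_f(-\frac12)=\frac13+\frac5{16}R(-\frac12)-\frac14R(\frac12)<0.2301$ and $S_f(1)=5/8$. It follows that
$$s_3(c)\ge0.375+0.3949\,c.$$
At $c=0.8$ this guarantees $0.6909$, whereas $\alpha_3c\approx0.6688$ and a random colouring gives $2/3$.

### Asymptotic analysis

From now on $\delta_*=\max\{\delta,1/k\}$. The following theorem is proved in Appendix 2.

**Theorem 5.1** *Let $k\ge3$, $0\le\delta<1$ and $c=1-\delta/k$. Then $p_k(c)>1-1/k$. Along any sequence of pairs $(k,\delta)$ with $k\to\infty$ or $\delta\to1$,*
$$p_k(c)-\Bigl(1-\frac1k\Bigr)\ \sim\ s_k(c)-\Bigl(1-\frac1k\Bigr)\ \sim\ \frac{\Psi(\delta_*)}{k(k-1)}.$$

The function $\Psi$ is positive and continuous on $(0,1)$, and $\Psi(1/2)=1/2$. Appendix 1 shows that
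$$\Psi(\delta)\sim2\ln\frac1\delta\quad(\delta\to0),\qquad\Psi(\delta)\sim\frac{1-\delta}{2\ln\frac1{1-\delta}}\quad(\delta\to1). \tag{10}$$
Table 1 lists the consequences. Its first row contains the asymptotic result of [9] and [6]. In the other rows, $\alpha_k\,\mathrm{OPT}$ is eventually below $1-1/k$.

| OPT | Limit | Advantage of Algorithm 1 over $1-1/k$ |
|---|---|---|
| at least $1-1/k^2$ | $k\to\infty$ | $\sim2\ln k/k^2$ |
| $1-k^{-1-\gamma}$, fixed $\gamma\in(0,1)$ | $k\to\infty$ | $\sim2\gamma\ln k/k^2$ |
| $1-\delta/k$, fixed $\delta\in(0,1)$ | $k\to\infty$ | $\sim\Psi(\delta)/k^2$ |
| $1-1/k+\varepsilon$, fixed $k\ge3$ | $\varepsilon\to0$ | $\sim\varepsilon/\bigl(2(k-1)\ln(1/\varepsilon)\bigr)$ |

Table 1: Guarantees of Algorithm 1. Under the UGC, each is asymptotically optimal.

## 6 On the optimality of the guarantees

We use the reduction of Khot *et al.* [15]. As in the MAX-CUT results [16, 20], we mix in a component of correlation one. That component would create loops, which we remove as follows.

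Given a distribution on pairs $(u,v)$, possibly with $u=v$, its *$J$-fold blow-up* is the loopless graph whose random edge is $\{(u,j),(v,j')\}$, with $j\ne j'$ uniform in $\{1,\dots,J\}$. For a colouring of the blow-up, let $F_u\in\Delta_k$ be the distribution of colours on the copies of $u$. Comparison with independent $j,j'$ gives
$$\text{defect weight}\ \ge\ \mathbb E\langle F_u,F_v\rangle-1/J. \tag{11}$$

A Unique Games instance is a left-regular bipartite graph with a permutation $\pi_{vw}$ of $[R]$ on each edge. The edge is satisfied if $\pi_{vw}$ maps the label of $w$ to the label of $v$. The UGC states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

For a function on $[k]^R$, the weights $W_d$, the operators $T_\rho$ and the low-degree influences $\mathrm{Inf}_l^{\le D}$ refer to its orthogonal (Efron–Stein) expansion. For vector-valued functions we sum weights and influences over the coordinates.

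We need the invariance principle of Mossel, O'Donnell and Oleszkiewicz [19, Theorem 3.20] in the following form. For all $k$ and $\gamma,\eta\in(0,1)$ there are $D$ and $\kappa>0$ with this property. Let $h:[k]^R\to[0,1]$ have $\mathrm{Inf}_l^{\le D}(h)\le\kappa$ for all $l$. Write $T_{1-\gamma}h$ as a multilinear polynomial in orthonormal bases of the mean-zero functions of each coordinate, and replace the basis functions by independent standard Gaussians. Then the mean squared distance of the result from $[0,1]$ is at most $\eta$.

**Theorem 6.1** *Assume the UGC. Let $k\ge3$, $1-1/k\le c\le1$ and $\varepsilon>0$, with $s_k(c)+\varepsilon<c-\varepsilon$. Then it is NP-hard to distinguish graphs with $\mathrm{OPT}\ge c-\varepsilon$ from graphs with $\mathrm{OPT}\le s_k(c)+\varepsilon$.*

**Proof:** By continuity we may assume that $c$ is rational. Choose a left vertex $v$, two independent neighbours $w,w'$, and a uniform $x\in[k]^R$. With probability $c$, choose each $y_l$ independently and uniformly among the colours different from $x_l$. Otherwise put $y=x$. Output the pair
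$$\bigl((w,x\circ\pi_{vw}),\ (w',y\circ\pi_{vw'})\bigr),$$
and take the $J$-fold blow-up with $J\ge2/\varepsilon$.

Suppose a labelling satisfies $1-\zeta$ of the instance. Colour every copy of $(w,z)$ by the coordinate of $z$ indexed by the label of $w$. This gives $\mathrm{OPT}\ge c-2\zeta$.

Conversely, fix any colouring and put $F^v(x)=\mathbb E_wF_{(w,x\circ\pi_{vw})}$. The passage from $x$ to $y$ multiplies the degree-$d$ component by $q_d$. By (11), the defect weight is at least $\mathbb E_vL_c(F^v)-\varepsilon/2$, where $L_c=\sum_dq_dW_d$. Each $L_c(F^v)$ is nonnegative.

Suppose all low-degree influences of $F^v$ are at most $\kappa$. Let $P$ be the Gaussian polynomial obtained from $T_{1-\gamma}F^v$. It has the same weights $W_d$ as $T_{1-\gamma}F^v$. Since $-q_d\le r^d$ and $2dr^d\le1$,
$$L_c(P)\le L_c(F^v)+\gamma.$$
The coordinates of $P$ sum to one, so its distance from $\Delta_k$ is at most twice the sum of their negative parts. Its projection $f$ onto $\Delta_k$ is therefore a rule with $\|f-P\|\le2k\sqrt\eta$. As $|q_d|\le1$ and $\|f\|,\|P\|\le1$, we have $|L_c(f)-L_c(P)|\le4k\sqrt\eta$. For small $\gamma$ and $\eta$ this yields
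$$L_c(F^v)\ge1-s_k(c)-\varepsilon/4.$$

Hence, if the colouring cuts more than $s_k(c)+\varepsilon$, at least a fraction $\varepsilon/4$ of the left vertices $v$ have a label $l$ with $\mathrm{Inf}_l^{\le D}(F^v)>\kappa$. Give $v$ this label. By convexity, for at least a fraction $\kappa/2$ of its neighbours $w$, the function $z\mapsto F_{(w,z)}$ has low-degree influence at least $\kappa/2$ at $\pi_{vw}^{-1}(l)$. Each $w$ has at most $2D/\kappa$ labels with such influence; give it one of them at random. The expected satisfied fraction is at least $\varepsilon\kappa^2/(16D)$. Choosing $\zeta$ smaller than this number and than $\varepsilon/2$ completes the proof. □

## 7 Stronger relaxations of graph colouring

The degree-$D$ sum-of-squares relaxation has a variable $y_{u,i}$ for each vertex $u$ and colour $i$. A feasible solution is a *pseudo-expectation*: a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ that satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of
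$$y_{u,i}^2-y_{u,i},\qquad y_{u,i}y_{u,j}\ (i\ne j),\qquad\sum_iy_{u,i}-1.$$
Its value is $1-\sum_{uv}w_{uv}\sum_i\tilde{\mathbb E}\,y_{u,i}y_{v,i}$.

**Theorem 7.1** *Suppose $4\le m+1\le k$ and a Hadamard matrix of order $m+1$ exists. There is $\gamma_k>0$ with the following property. For every $0\le\delta<1$, there are graphs with arbitrarily many vertices $n$ whose relaxation of degree $\lfloor\gamma_kn\rfloor$ has value at least $1-\delta/k$, while*
$$\mathrm{OPT}\le1-\frac1k+\frac2{mk}\ln\frac{ek}{m\delta_*}+\frac2{k^2}.$$

Paley's construction allows $m$ to be any prime congruent to 3 modulo 4 and less than $k$, so we may take $m\sim k$. As $k\to\infty$ and $\delta\to0$, the advantage in Theorem 7.1 is then $(2+o(1))\ln(1/\delta_*)/k^2$. By Theorem 5.1 and (10), Algorithm 1 attains this.

We use a conflict graph in the spirit of Feige *et al.* [7]. Tulsiani [24] and Chan [4] used such graphs, built from pairwise independent predicates, for colouring and independent set problems. The predicate is the Hadamard predicate of Austrin and Mossel [1]. What we need in addition is a sharp lower bound on the number of edges inside a colour class.

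Normalize the Hadamard matrix so that its first column is all ones, and delete that column. The uniform distribution on the remaining rows $H_1,\dots,H_{m+1}\in\{\pm1\}^m$ is pairwise uniform. Take $N$ Boolean variables and $n_0=\Lambda N$ independent random constraints. Each constraint is an ordered list of $m$ literals, on distinct variables and with uniform signs. It is satisfied if the literal values form one of the rows.

Kothari, Mori, O'Donnell and Witmer [17, Theorem 1.2 and Remark 1.3] proved the following. For fixed $m$, any sufficiently large constant $\Lambda$ and large $N$, with probability at least $1/2$ there is a pseudo-expectation on $\{\pm1\}^N$ of degree $\Omega_{m,\Lambda}(N)$ that satisfies all the constraints.

Let $B$ be the multigraph whose vertices are the constraints. Two constraints are joined once for each position in which they have opposite literals.

For $h:V(B)\to[0,1]$ with mean $\mu>0$, choose a constraint with probability proportional to $h$, and let $\nu_j$ be the law of its $j$th literal. Put
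$$K(h)=\sum_{j=1}^m\mathrm{KL}(\nu_j),$$
where KL is the relative entropy with respect to the uniform law on the $2N$ literals.

**Lemma 7.2** *Let $\eta>0$ and let $\Lambda$ be large enough. With probability tending to one as $N\to\infty$, every such $h$ and every $\kappa>0$ satisfy*
$$\mu K(h)\le\mu\ln\frac e\kappa+\frac\kappa{2\mu}\,\mathbb Eh^2+\eta.$$

**Proof:** We first show that every nonempty set $A$ of constraints, of density $\mu$, satisfies
$$\mu K(1_A)\le\mu\ln(e/\mu)+\eta. \tag{12}$$
Suppose all literals were independent. For a fixed $A$, the probability of prescribed empirical laws $\nu_1,\dots,\nu_m$ is at most $\exp(-|A|\sum_j\mathrm{KL}(\nu_j))$. The number of possible tuples of laws is at most
$$\binom{n_0+2N}{2N}^m\le\bigl(e(1+\Lambda/2)\bigr)^{2Nm}\le e^{\eta n_0/2}$$
for large $\Lambda$. There are at most $(e/\mu)^{\mu n_0}$ sets of density $\mu$. So (12) fails for some $A$ with probability at most $n_0e^{-\eta n_0/2}$.

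Our model is obtained by conditioning on distinct variables within each constraint. This event has probability bounded away from zero, so the failure probability still tends to zero.

For general $h$, let $\mu_t$ be the density of $\{h>t\}$. Convexity of relative entropy and (12) give
$$\mu K(h)\le\int_0^1\mu_t\ln(e/\mu_t)\,dt+\eta.$$
Apply $y\ln(e/y)\le\theta y+e^{-\theta}$ with $\theta=\ln(1/\kappa)+\kappa t/\mu$. The lemma follows from $\int\mu_t\,dt=\mu$ and $\int t\mu_t\,dt=\frac12\mathbb Eh^2$. □

**Lemma 7.3** *For $x,y\ge0$ one has $xy\ge2x+2y-3-x\ln x-y\ln y$.*

**Proof:** The minimum over $y$ of $y\ln y+(x-2)y$ is $-e^{1-x}$. It therefore suffices to show that $\psi(x)=x\ln x-2x+3-e^{1-x}$ is nonnegative. This holds because $\psi(1)=\psi'(1)=0$ and $\psi''(x)=1/x-e^{1-x}\ge0$. □

**Proof of Theorem 7.1:** Fix $\eta>0$ and $J$ with $2\eta+1/J\le k^{-2}$, and take $\Lambda$ large.

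Let $Z$ be the number of edges of $B$, and put $Z_0=mn_0^2/(4N)$. Then $\mathbb EZ\le Z_0$ and $\mathbb EZ\sim Z_0$. The edge multiplicities of different pairs are uncorrelated, because their conditional mean given one endpoint is constant. Hence $\operatorname{Var}Z\le m\,\mathbb EZ$, and $Z/Z_0\to1$ in probability. For large $N$ we may thus fix an instance which has the pseudo-expectation, satisfies Lemma 7.2, and has $0<Z\le(1+\eta)Z_0$.

Put $\lambda=\delta/k$. With probability $1-\lambda$ choose a uniform edge of $B$, and otherwise choose a pair $(v,v)$ with $v$ uniform. Our graph is the $J$-fold blow-up of this distribution. It has $n=J\Lambda N$ vertices.

*The relaxation.* For each copy $u$ of a constraint, substitute for $y_{u,i}$ the degree-$m$ indicator that its literal values equal $H_i$. Put $y_{u,i}=0$ for $i>m+1$. The pseudo-expectation of [17] then induces a feasible solution of degree $\Omega_k(n)$. On an edge coming from $B$, the product $y_{u,i}y_{v,i}$ vanishes identically, since the two constraints have opposite literals in some position. The value is therefore $1-\lambda$.

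*The optimum.* Let $B(h)$ be the average of $h(u)h(v)$ over the edges of $B$, and let $p_j=2N\nu_j$. Counting the edges at each variable $x$ and position $j$ gives
$$\frac Z{Z_0}B(h)=\frac{\mu^2}m\sum_{j=1}^m\mathbb E_x\,p_j(+x)p_j(-x)\ge\mu^2\Bigl(1-\frac2mK(h)\Bigr),$$
where the inequality is Lemma 7.3. Apply Lemma 7.2 with $\kappa=m\delta_*/k$, and put
$$X=\frac1k-\frac2{mk}\ln\frac{ek}{m\delta_*}.$$
We obtain
$$\frac Z{Z_0}B(h)\ge kX\mu^2-\frac{\delta_*}k\,\mathbb Eh^2-\eta\mu. \tag{13}$$
This is also true for $h=0$.

We may assume $X\ge0$, as otherwise there is nothing to prove. Given a colouring, apply (13) to the functions $h_i(v)=(F_v)_i$. Their means $\mu_i$ satisfy $\sum_i\mu_i=1$ and $\sum_i\mu_i^2\ge1/k$. Put $Y=\mathbb E_v|F_v|^2\le1$. Since $\sum_iB(h_i)\le1$ and $Z/Z_0\le1+\eta$,
$$\sum_iB(h_i)\ge X-\frac{\delta_*}kY-2\eta.$$
By (11) and $X\le1/k$, the defect weight is at least
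$$(1-\lambda)\sum_iB(h_i)+\lambda Y-\frac1J\ \ge\ X-\frac\delta{k^2}-\frac{\delta_*-\delta}k-2\eta-\frac1J\ \ge\ X-\frac2{k^2}.\qquad\square$$

## 8 Conclusions

For every $k\ge3$, a projection in place of the "arg max" improves the guarantee $\alpha_k\,\mathrm{OPT}$ whenever $\mathrm{OPT}<1$. Under the UGC the best possible guarantee is $s_k(\mathrm{OPT})$, and Algorithm 1 attains its advantage over a random colouring asymptotically, as $k\to\infty$ or $\delta\to1$.

We have not solved the variational problem $s_k(c)$ exactly for fixed $k$. In particular, we do not decide whether $s_k(1)=\alpha_k$ for every $k$. Our sum-of-squares gaps match the leading constant only as $k\to\infty$ and $\delta\to0$. It would be interesting to know whether relaxations of high degree do better than Algorithm 1 when $\delta$ is bounded away from zero.

## Appendix 1: Proof of Lemma 4.1

Put $Q(u)=\Pr(g>u)$, $M_1(u)=\mathbb E(g-u)_+$ and $M_2(u)=\mathbb E(g-u)_+^2$. Then
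$$M_2=Q-uM_1,\qquad M_1'=-Q,\qquad Q'=-(M_1+uQ).$$
If $Q(t)=\beta$, definition (1) reads $\Psi(\beta)=\beta+\beta t/M_1(t)$.

We may assume $\mathbb Eh=1$ and $A:=\sqrt{W_1(h)}>0$, since $\Psi>0$. There is a standard normal linear form $g$ with $A=\mathbb E\,gh$. The function $M_1$ decreases from $\infty$ to $0$, so we can choose $u$ with $AM_1(u)=\beta$. Since $h\ge0$, we have pointwise
$$2A(g-u)h-\beta h^2\le A^2(g-u)_+^2/\beta.$$
Taking expectations gives
$$A^2-\beta\,\mathbb Eh^2\le2Au+A^2\Bigl(\frac{M_2(u)}\beta-1\Bigr)=\frac{\beta u}{M_1(u)}+\frac{\beta(Q(u)-\beta)}{M_1(u)^2}.$$
The derivative of the last expression in $u$ is $2\beta Q(Q-\beta)/M_1^3$. Its maximum is therefore at $u=t$, where it equals $\Psi(\beta)-\beta$. This proves the inequality.

For $h_\beta$ we have $A_\beta=\beta/M_1(t)$ and $H_\beta=M_2(t)/M_1(t)^2$. Substitution gives equality. □

As $t\to\infty$, the usual tail estimates give $t^2\sim2\ln(1/Q(t))$, $M_1(t)\sim Q(t)/t$ and $M_2(t)\sim2Q(t)/t^2$. Hence
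$$\Psi(\beta)\sim A_\beta^2\sim2\ln(1/\beta),\qquad H_\beta\sim2/\beta\qquad(\beta\to0). \tag{14}$$
As $\beta\to1$ we have $t\to-\infty$, $\mathbb E(t-g)_+\sim(1-\beta)/|t|$ and $M_1(t)\sim|t|$. This gives the second half of (10).

## Appendix 2: Proof of Theorem 5.1

The right side of (7) is positive for large $\sigma$, so $p_k(c)>1-1/k$.

Since $p_k\le s_k$, the asymptotic statement needs only a lower bound on $p_k$ and an upper bound on $s_k$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $\delta\to1$, with $k$ arbitrary.* Put $\varepsilon=1-\delta$. By (3), both $1-\beta$ and $1-\beta'$ are within absolute constant factors of $\varepsilon$. Take $\sigma^2=2\ln(1/\varepsilon)+4\ln\ln(1/\varepsilon)$ in (7). The resulting lower bound is asymptotic to
$$\frac{a(1-\beta)}{2k\ln(1/\varepsilon)}=\frac{\varepsilon r}{2k\ln(1/\varepsilon)}\sim\frac{\Psi(\delta)}{k(k-1)}.$$
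The hypotheses of (8) eventually hold. By (3) and (10), its right side has the same asymptotics.

*Case 2: $k\to\infty$ and $\delta\to\delta_0\in(0,1)$.* Here $a\sim a'\sim r$, both $\beta$ and $\beta'$ tend to $\delta_0$, and $\omega_k\to0$. The claim follows from (6), (8) and continuity.

*Case 3: $k\to\infty$ and $\delta\to0$.* Again $a\sim a'\sim r$. By (3), $\delta_*\le\beta\le2\delta_*$, so $\Psi(\beta)\sim\Psi(\delta_*)$. By (5) and (14), the square of the relative error in (6) is
$$O\Bigl(\frac{\omega_k}{\beta\ln(1/\beta)}\Bigr)=O\Bigl(\frac{\ln\ln k}{\ln k}\Bigr),$$
because $\beta\ln(1/\beta)\ge(\ln k)/k$ for $1/k\le\beta\le1/e$. This proves the lower bound.

If $\delta\ge1/k$, then $b'=(\delta/k)(1-O(1/k))$. Hence $\beta'\sim\delta$ and $a'\Psi(\beta')=O((\ln k)/k)$, and (8) gives the upper bound. If $\delta<1/k$, the Lipschitz property gives
$$s_k(c)\le s_k(1-k^{-2})+k^{-2}.$$
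The first term is covered by the case $\delta=1/k$. The second is negligible compared with $\Psi(1/k)/k^2\sim2\ln k/k^2$. □
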